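\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Lifted Weight Learning of Markov Logic Networks by Grid Search}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Ku\v{z}elka and
Kungurtsev that 2-variable Markov logic networks admit maximum-likelihood weight
learning in time polynomial in the domain size. Cramer's rule places
near-optimal weights in a box of polynomial size, and the algorithm tries all
points of a grid in this box. The proof uses no marginal polytopes, duality,
gradients or convex optimization, and it needs no interiority assumption.
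\end{abstract}

\section{INTRODUCTION}

A Markov logic network \cite{RD06} (MLN) describes a distribution over
relational structures by attaching weights to first-order formulas. The weights
are usually fitted to data by maximizing likelihood, which in general is hard
even to evaluate. Work on \emph{lifted inference} has identified an important
exception: if no formula has more than two variables, then the likelihood and
its gradient can be evaluated in time polynomial in the size of the domain
\cite{VdB11,VMD14,VH16}.

Ku\v{z}elka and Kungurtsev \cite[Theorem 11]{KK19} proved that the likelihood of
such an MLN can also be maximized efficiently. Their runtime is polynomial in
the domain size, in $1/\varepsilon$ for accuracy $\varepsilon$, and in $1/\eta$.
Here the \emph{interiority} $\eta$ is the distance of the training statistics
from the relative boundary of the relational marginal polytope. Their proof
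constructs this polytope, bounds the optimal weights through maximum-entropy
duality and a polarity lemma of Singh and Vishnoi \cite{SV14}, and then invokes
the ellipsoid algorithm. Other constructions of the polytope, which work for all
liftable MLNs, were given in \cite{KW20,Ku20}. The work closest to ours is that
of Ku\v{z}elka, Kungurtsev and Wang \cite{KKW20}, who removed the dependence on
$\eta$. They rely on the bit-complexity results of Straszak and Vishnoi
\cite{SV19}. There, an approximate optimizer is expanded in a basis of facet
normals of the polytope, found using Farkas' lemma and Carath\'eodory's theorem,
and its coefficients are truncated one at a time.

In this paper we prove the theorem, in the stronger form without $\eta$, from
first principles. Two features of the problem make this possible. First, the
training example is itself a possible world, so the reciprocal of its likelihood
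is a sum of exponentials of \emph{integer} linear forms in the weights. One
application of Cramer's rule then bounds the weights. Second, the number of
weights is a constant, so a grid of polynomially many points covers the bounded
region, and its points can be compared in exact rational arithmetic.

The contribution is the proof as a whole, and its ingredients have precedents.
Lemma~\ref{lem:count} is the standard counting argument by cells
\cite{VdB11,BVGS15}, which we include for completeness. Bounds like
Lemma~\ref{lem:box} are known \cite{SV19,BLNW20}, and the idea of truncation is
present in those works. As we recall it, the analysis of matrix scaling by
Nemirovski and Rothblum \cite{NR99} also bounds near-minimizers of exponential
sums through linear inequalities and subdeterminants. We have not compared the
details, and we claim no priority for that technique.

Section~\ref{sec:background} fixes notation and Section~\ref{sec:main} states
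the theorem. Sections~\ref{sec:count} and~\ref{sec:box} contain one lemma each,
Section~\ref{sec:proof} combines them, and Section~\ref{sec:conclusions}
concludes.

\section{BACKGROUND}\label{sec:background}

\subsection{First-Order Logic}

We fix a function-free language with finitely many predicates, of any arities.
The \emph{domain} $\Delta$ is a set of $n\ge 1$ constants. Formulas may use
equality and may name elements of $\Delta$. A \emph{possible world} assigns a
truth value to each ground atom. The number of ground atoms, denoted by $a$, is
polynomial in $n$. A \emph{grounding} of a quantifier-free formula $\alpha$
substitutes elements of $\Delta$ for its variables, and it is \emph{injective}
if distinct variables receive distinct elements. We write $N(\alpha,\omega)$ for
the number of injective groundings of $\alpha$ that are true in the world
$\omega$.

\subsection{Markov Logic Networks}

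Let $\Phi=(\alpha_1,\dots,\alpha_l)$ be a list of quantifier-free formulas, let
$\Phi_0$ be a finite set of universally quantified sentences, and let $\Omega$
be the set of worlds satisfying $\Phi_0$. Put
$N(\omega)=(N(\alpha_1,\omega),\dots,N(\alpha_l,\omega))$. The MLN with weights
$w\in\mathbb{R}^l$ is the distribution on $\Omega$ given by
\[
 p_w(\omega)=\frac{e^{\ip{w}{N(\omega)}}}{Z(e^{w_1},\dots,e^{w_l})},
 \qquad
 Z(z)=\sum_{\omega\in\Omega}\prod_{i=1}^l z_i^{N(\alpha_i,\omega)} .
\]
The polynomial $Z$ is the \emph{partition function}.

\begin{remark}
In \cite{KK19} each count $N(\alpha_i,\omega)$ is divided by the total number of
injective groundings of $\alpha_i$. Multiplying $w_i$ by this integer converts
our weights into theirs and leaves the distribution unchanged.
\end{remark}

\subsection{Likelihood}

Let $\widehat\omega\in\Omega$ be a training example.\footnote{A world that
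violates $\Phi_0$ has likelihood zero for all weights, so there is then nothing
to optimize.} Its log-likelihood is $L(w)=\log p_w(\widehat\omega)$. We work
with the reciprocal of the likelihood,
\begin{equation}\label{eq:F}
 F(w)=e^{-L(w)}=\sum_{\omega\in\Omega}e^{\ip{w}{v_\omega}},
 \qquad\text{where } v_\omega=N(\omega)-N(\widehat\omega).
\end{equation}
We have $F(0)=|\Omega|\le 2^a$, and $F\ge 1$ because $v_{\widehat\omega}=0$. If
every $\alpha_i$ has at most two variables, then the entries of every $v_\omega$
are integers of absolute value at most $n^2$.

\section{MAIN RESULT}\label{sec:main}

\begin{theorem}\label{thm:main}
Fix $\Phi$ and $\Phi_0$ in which every formula has at most two variables. There
is a deterministic algorithm that, given a domain $\Delta$, a training example
$\widehat\omega\in\Omega$ and a rational $\varepsilon\in(0,1]$, returns
$\widehat w\in\mathbb{Q}^l$ with
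\[
 L(\widehat w)\ \ge\ \sup_{w\in\mathbb{R}^l}L(w)-\varepsilon .
\]
The number of bit operations it uses is polynomial in $|\Delta|$ and
$1/\varepsilon$.
\end{theorem}

This implies \cite[Theorem 11]{KK19}, where the runtime is also allowed to grow
polynomially with $1/\eta$. It covers training examples on the boundary of the
polytope too, for which the supremum is not attained. As in \cite{KK19}, the
polynomial, including its degree, depends on $\Phi$, $\Phi_0$ and the language.
From now on these are fixed and satisfy the hypothesis of the theorem.

\paragraph{Outline of the Proof:}
Section~\ref{sec:count} evaluates $Z$ exactly at rational points.
Section~\ref{sec:box} shows that $F$ comes close to its infimum inside an
explicit box. Section~\ref{sec:proof} searches that box.

\section{PARTITION FUNCTIONS FOR 2-VARIABLE FORMULAS}\label{sec:count}

\begin{lemma}\label{lem:count}
For $z\in\mathbb{Q}_{>0}^l$, the number $Z(z)$ can be computed exactly in time
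polynomial in $n$ and the bit length of $z$.
\end{lemma}

\begin{proof}
Give each injective grounding of $\alpha_i$ a factor, equal to $z_i$ if the
grounding is true and to $1$ otherwise. For each sentence of $\Phi_0$, give each
grounding of its quantifier-free part (injective or not) the factor $1$ if it is
true and $0$ otherwise. Then $Z(z)$ is the sum, over all $2^a$ worlds, of the
product of all factors.

Let $\Delta'$ consist of the elements of $\Delta$ not named in $\Phi$ or
$\Phi_0$, in some fixed order. The \emph{support} of a ground atom or of a
grounding is the set of elements of $\Delta'$ occurring in it. A grounding has a
support of size at most two, which contains the supports of its atoms. We split
a world into
\begin{itemize}
\item the truth values $s$ of the atoms with empty support;
\item for each $c\in\Delta'$, the truth values $t_c$ of the atoms with support
$\{c\}$, called the \emph{cell} of $c$;
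\item for each $c<d$ in $\Delta'$, the truth values $r_{cd}$ of the atoms with
support $\{c,d\}$;
\item the truth values of the remaining atoms, say $E$ of them, on which no
factor depends.
\end{itemize}
With $c$ and $d$ read as placeholders, $s$, $t_c$ and $r_{cd}$ range over fixed
finite sets. Number the possible cells $1,\dots,q$.

The formulas treat all elements of $\Delta'$ alike. So the products of the
factors with support $\emptyset$, $\{c\}$ and $\{c,d\}$ have the forms $f_s$,
$g_s(t_c)$ and $h_s(t_c,t_d,r_{cd})$. Each of these is zero or a monomial in
$z$, read from a table that does not depend on $n$, $c$ or $d$. Only the last
one involves $r_{cd}$, so summing over $r_{cd}$ replaces it by $H_s(t_c,t_d)$,
where $H_s(t,t')=\sum_r h_s(t,t',r)$. Exchanging $c$ and $d$ shows that $H_s$ is
symmetric. The resulting product therefore depends only on $s$ and on the number
$n_t$ of elements in each cell $t$. With the convention $0^0=1$,
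\[
 Z(z)=2^E\sum_s f_s\sum_{n_1+\dots+n_q=|\Delta'|}
 \binom{|\Delta'|}{n_1,\dots,n_q}
 \prod_t g_s(t)^{n_t}H_s(t,t)^{\binom{n_t}{2}}
 \prod_{t<t'}H_s(t,t')^{n_tn_{t'}} .
\]
Here $E\le a$ and there are $O(n^q)$ terms. Each term is a multinomial
coefficient times $O(n^2)$ values of fixed polynomials at $z$. The formula can
thus be evaluated in polynomial time.
\end{proof}

\section{BOUNDING BOX}\label{sec:box}

A term of \eqref{eq:F} whose exponent is very negative is negligible, and little
is gained by decreasing that exponent further. So we cut off the exponents from
below and look for new weights that do not exceed the cut-off exponents. This is
a system of linear inequalities with small coefficients and small right-hand
sides, and such a system has a small solution.

\begin{lemma}\label{lem:box}
Let $B\ge\log|\Omega|$. For every $w\in\mathbb{R}^l$ there is
$u\in\mathbb{R}^l$ with
\[
 \|u\|_\infty\le l!\,n^{2l}B
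 \qquad\text{and}\qquad
 F(u)\le F(w)+|\Omega|\,e^{-B}.
\]
\end{lemma}

\begin{proof}
If $F(w)>|\Omega|$, take $u=0$. Otherwise every exponent $\ip{w}{v_\omega}$ is
at most $\log|\Omega|$, so the numbers $b_\omega=\max\{\ip{w}{v_\omega},-B\}$
lie in $[-B,B]$. Fix a closed orthant containing $w$, and let $P$ be the
polyhedron of all $u$ in this orthant such that
\[
 \ip{u}{v_\omega}\le b_\omega\qquad\text{for all }\omega\in\Omega .
\]
Every $u\in P$ satisfies
$F(u)\le\sum_\omega e^{b_\omega}\le F(w)+|\Omega|e^{-B}$.

Since $P$ contains $w$ and contains no line, it has a vertex $u$, that is, a
point at which $l$ linearly independent constraints are tight.\footnote{Take a
point of $P$ with as many tight constraints as possible. If their normals did
not span $\mathbb{R}^l$, they would stay tight along a line through the point.
This line leaves $P$, and where it does so one more constraint is tight.} Thus
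$Au=b$, where $A$ is a nonsingular $l\times l$ matrix whose rows are vectors
$v_\omega$ or standard basis vectors, and $\|b\|_\infty\le B$. By Cramer's rule,
$u_i=\det A_i/\det A$, where $A_i$ is $A$ with column $i$ replaced by $b$. The
denominator is a nonzero integer. The numerator is a sum of $l!$ products, each
of absolute value at most $n^{2(l-1)}B$.
\end{proof}

\begin{example}
The sum $1+e^{w_1-2w_2}+e^{2w_2-w_1}+e^{-w_2}$ approaches its infimum $3$ along
$w=(2t,t)$ as $t\to\infty$. Cutting off the two \emph{weights} at a common bound
would destroy the relation $w_1=2w_2$. Cutting off the \emph{exponents} keeps
it: for $t>B$ we get $P=\{u: u_1=2u_2,\ u_2\ge B\}$, whose vertex is $(2B,B)$.
\end{example}

\section{PROOF OF THEOREM \ref{thm:main}}\label{sec:proof}

Define the integers
\[
 m=\lceil 3/\varepsilon\rceil,\qquad M=l\,n^2m,\qquad R=l!\,n^{2l}(a+m),
\]
and let $\delta=\log(1+1/M)$, so that $1/(2M)\le\delta\le 1/M$.

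\paragraph{Algorithm.}
Among all $k\in\mathbb{Z}^l$ with $\|k\|_\infty\le 2MR$, find a vector
$\widehat k$ that minimizes $F(\delta k)$. Return a rational vector $\widehat w$
with $\|\widehat w-\delta\widehat k\|_\infty\le 1/M$.

\paragraph{Correctness.}
Changing each weight by at most $1/M$ changes each exponent in \eqref{eq:F} by
at most $l\,n^2/M=1/m$. Hence
\begin{equation}\label{eq:round}
 \|u'-u\|_\infty\le 1/M\quad\Longrightarrow\quad F(u')\le e^{1/m}F(u).
\end{equation}
Let $w\in\mathbb{R}^l$ be arbitrary. Lemma~\ref{lem:box} with $B=a+m$ gives $u$
with $\|u\|_\infty\le R$ and
\[
 F(u)\le F(w)+e^{-m}\le e^{1/m}F(w),
\]
where we used $|\Omega|\le e^a$, $e^{-m}\le 1/m$ and $F(w)\ge1$. Round the
entries of $u/\delta$ towards zero. The result is an integer vector $k$ with
$\|k\|_\infty\le 2MR$ and $\|\delta k-u\|_\infty\le 1/M$. By the choice of
$\widehat k$ and two applications of \eqref{eq:round},
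\[
 F(\widehat w)\le e^{1/m}F(\delta\widehat k)\le e^{1/m}F(\delta k)
 \le e^{2/m}F(u)\le e^{3/m}F(w).
\]
Taking logarithms gives $L(\widehat w)\ge L(w)-\varepsilon$ for every $w$.

\paragraph{Runtime.}
Since $l$ is fixed, $M$, $R$ and the number $(4MR+1)^l$ of grid points are
polynomial in $n$ and $1/\varepsilon$. At a grid point, the numbers
$z_i=e^{\delta k_i}=(1+1/M)^{k_i}$ are rationals with $O(MR\log M)$ bits. So
Lemma~\ref{lem:count} computes
\[
 F(\delta k)=Z(z)\prod_{i=1}^l z_i^{-N(\alpha_i,\widehat\omega)}
\]
exactly in polynomial time. To obtain $\widehat w$, multiply $\widehat k$ by an
approximation of $\delta$ with error at most $1/(2M^2R)$. The first $O(\log R)$
terms of the series $\delta=\sum_{j\ge1}(-1)^{j+1}/(jM^j)$ provide one. \qed

\section{CONCLUSIONS}\label{sec:conclusions}

Polynomial-time weight learning of 2-variable MLNs follows from counting by
cells, Cramer's rule and rounding to a grid. Not even the concavity of the
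log-likelihood is needed. The restriction to two variables is essential only in
Lemma~\ref{lem:count}. For formulas with at most $p$ variables,
Sections~\ref{sec:box} and~\ref{sec:proof} hold with $n^p$ in place of $n^2$.
The proof therefore applies to every fixed MLN for which the conclusion of
Lemma~\ref{lem:count} holds, which recovers the extension to liftable MLNs in
\cite{KW20,KKW20}. We have not treated the companion result on relational
marginal problems \cite[Theorem 12]{KK19}.

The grid search is not meant for practical use. It evaluates $Z$ a number of
times that is exponential in $l$ and polynomial in $1/\varepsilon$, whereas the
number of ellipsoid steps in \cite{KK19} is polynomial in $l$ and
$\log(1/\varepsilon)$. The theorem requires neither of these finer bounds. The
appendix, on which nothing above depends, shows that the second one can also be
had by elementary means.

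\appendix
\section{LOGARITHMIC DEPENDENCE ON THE ACCURACY}

Here we show that Theorem~\ref{thm:main} holds with $\log(1/\varepsilon)$ in
place of $1/\varepsilon$. We replace the grid search by a local search, adapted
from the greedy augmentation method of Hemmecke, Onn and Weismantel
\cite{HOW11}; see also \cite{EHKKLO19}. We use one textbook fact
\cite[Chapters 7 and 8]{Sch86}. If a polyhedral cone in $\mathbb{R}^l$ contains
no line, then each of its points is a nonnegative combination of at most $l$
nonzero vectors of the cone, at each of which $l-1$ linearly independent
constraints are tight.

Let $F^*=\inf F$, $K=l!\,n^{2l}$ and
$J=a+\lceil\log_2(8l^2n^2K/\varepsilon)\rceil$. A \emph{move} replaces $w$ by
$w+\log(1-2^{-j})\,d$, where $j\in\{1,\dots,J\}$, $d\in\mathbb{Z}^l$ and
$\|d\|_\infty\le K$.

\begin{lemma}\label{lem:move}
If $F(w)\le 2^a$ and the gap $\Gamma=F(w)-F^*$ is at least $\varepsilon/2$, then
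some move decreases $F$ by at least $\Gamma/(4l)$.
\end{lemma}

\begin{proof}
For $d\in\mathbb{Z}^l$ with $\|d\|_\infty\le K$ and for $\tau\in[0,1)$, put
\[
 \varphi_d(\tau)=F(w)-F\bigl(w+\log(1-\tau)\,d\bigr)
 =\sum_{\omega\in\Omega}e^{\ip{w}{v_\omega}}
 \Bigl(1-(1-\tau)^{\ip{d}{v_\omega}}\Bigr).
\]
Every integer power of $1-\tau$ is convex on $[0,1)$, so $\varphi_d$ is concave.
Moreover $\varphi_d(0)=0$ and $\varphi_d'(0)\le l\,n^2K2^a$.

Choose $u$ with $F(w)-F(w-u)\ge\Gamma/2$. Consider the cone of vectors $u'$
defined by one constraint for each $v$ among the $v_\omega$ and the standard
basis vectors: $\ip{u'}{v}\ge0$ if $\ip{u}{v}\ge0$, and $\ip{u'}{v}\le0$
otherwise. This cone contains $u$ and no line. By the fact above,
$u=\sum_i t_id_i$ with at most $l$ terms, where $t_i\ge0$ and each $d_i$ lies in
the cone and spans the kernel of an $(l-1)\times l$ matrix with rows among the
$v$. By Cramer's rule we may scale $d_i$ so that its entries are, up to sign,
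the maximal minors of this matrix. Then $d_i\in\mathbb{Z}^l$ and
$\|d_i\|_\infty\le K$.

For each $\omega$, the numbers $c_i=e^{-t_i\ip{d_i}{v_\omega}}$ are all at most
$1$ or all at least $1$. Induction using $(1-c)(1-c')\ge0$ gives
$1-\prod_ic_i\le\sum_i(1-c_i)$. Multiplying by $e^{\ip{w}{v_\omega}}$ and
summing over $\omega$, we obtain
\[
 \Gamma/2\le F(w)-F(w-u)\le\sum_i\varphi_{d_i}(1-e^{-t_i}).
\]
So $\varphi_d(\tau)\ge\Gamma/(2l)\ge\varepsilon/(4l)$ for some $d=d_i$ and some
$\tau\in(0,1)$. Since $\varphi_d(\tau)\le\tau\varphi_d'(0)$, it follows that
$\tau\ge2^{1-J}$. The integer $j$ with $\tau/2<2^{-j}\le\tau$ thus lies in
$\{1,\dots,J\}$, and concavity gives
$\varphi_d(2^{-j})\ge\varphi_d(\tau)/2\ge\Gamma/(4l)$.
\end{proof}

Start from $w=0$ and apply the best move $4lJ$ times. As $d=0$ is allowed, $F$
never increases. If the gap stayed at least $\varepsilon/2$ throughout,
Lemma~\ref{lem:move} would make the final gap at most
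$(1-\frac1{4l})^{4lJ}2^a\le2^{a-J}<\varepsilon/2$, a contradiction. So the final
gap is below $\varepsilon/2$, and $F^*\ge1$ gives
$L(w)\ge\sup L-\varepsilon/2$.

Each round compares $J(2K+1)^l$ moves. All numbers $e^{w_i}$ that occur are
rationals with $O(lJ^2K)$ bits, so Lemma~\ref{lem:count} makes each comparison
exactly, in time polynomial in $n$ and $\log(1/\varepsilon)$. Finally, we use
the series for $\log(1-2^{-j})$ to approximate each $w_i$ by a rational with
error at most $\varepsilon/(2l\,n^2)$. This also takes polynomial time and, as
in \eqref{eq:round}, lowers $L$ by at most $\varepsilon/2$. \qed

\end{document}
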